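# Identification of Compositions of Holomorphic Shears: Explicit Wild Automorphisms and Non-Simplicity in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite compositions of linear maps and overshears $(z',z_n)\mapsto(z',\alpha(z')z_n+\beta(z'))$ of $\mathbb C^n$. Andersén and Lempert showed that they form a dense proper subgroup of the holomorphic automorphism group. A closed formula for an automorphism outside this subgroup, and a structure theorem for it, were available only for $n=2$. We obtain both for every $n$. We read a composition as a deep network and adapt the method of entangled weights of Fornasier, Klock and Rauchensteiner. The leading part of a high derivative lies in a space spanned by tensors of the entangled weights, and a rank-one tensor in this space must come from a single layer. Kähler differentials make this observation exact. We deduce that
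$$z\mapsto\big(z_1e^{1/\Gamma(z_1\cdots z_n)},\ z_2e^{-1/\Gamma(z_1\cdots z_n)},\ z_3,\dots,z_n\big)$$
is not a finite composition of overshears and polynomial automorphisms. We then recover from a composition the weights of all its hypertranscendental layers. This splits the shear group and the overshear group as nontrivial amalgamated products. Both groups turn out to be acylindrically hyperbolic, so the group generated by holomorphic shears is not simple in any dimension $n\ge2$.

**Contents.** 1 Introduction · 2 Linearizing the span of tensors of weights · 3 Recovery of one entangled weight: wild automorphisms · 4 Reconstruction of the entire composition · 5 Open problems · A Appendix

## 1 Introduction

For $n\ge2$ the space $\mathbb C^n$ has an infinite-dimensional group of holomorphic automorphisms. The simplest ones, shears and overshears, alter one coordinate at a time. Answering questions of Rosay and Rudin [RR88], Andersén [An90] and Andersén and Lempert [AL92] proved that compositions of such maps approximate every automorphism. This theorem underlies a large part of modern complex geometry, see the surveys [KK11, FK22].

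Much less is known about the maps that are *exactly* finite compositions. We call the other automorphisms *wild*. In the plane, Nevanlinna theory gives an explicit wild automorphism [An90, AL92] and an amalgamated product structure for the group of compositions [AR95]. For $n\ge3$, wild automorphisms exist by a Baire category argument, but to our knowledge the following problems have remained open.

- Write down a wild automorphism of $\mathbb C^n$, $n\ge3$.
- Find a counterpart of the planar structure theorem, and decide whether the group generated by shears is simple.

The polynomial analogues show how much harder dimension three is than dimension two. The first wild polynomial automorphism was certified by Shestakov and Umirbaev [SU04], three decades after Nagata proposed it. Non-simplicity of the tame group with Jacobian one is due to Danilov [Da74] for $n=2$ and to Lamy and Przytycki [LP19] for $n=3$.

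We settle both holomorphic problems in all dimensions. The idea comes from the identification of neural networks. Fornasier, Klock and Rauchensteiner [FKR19] observed that the Hessian of a network with two hidden layers is a combination of rank-one tensors of *entangled weights*, which are the gradients of the inputs of the neurons. They recover these vectors as the rank-one elements of the space spanned by such tensors, and then assign them to layers. The approach was extended to deeper networks in [FFKR23]. We follow the same steps, with derivatives of arbitrarily high order and with algebraic independence in place of sampling.

### 1.1 Notation

Throughout, $n\ge2$, $[m]=\{1,\dots,m\}$ and $z=(z',z_n)$ with $z'\in\mathbb C^{n-1}$. Products of automorphisms are compositions.

We write $K$ for the field of meromorphic functions on $\mathbb C^n$ and $T^*$ for the $n$-dimensional $K$-vector space of meromorphic one-forms. Subspaces and hyperplanes of $T^*$ are always $K$-linear.

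An automorphism $w=(w_1,\dots,w_n)$ is also regarded as a coordinate system, with $z$ standing for the identity. Its coordinate vector fields $\partial^w_1,\dots,\partial^w_n$ are holomorphic and vanish nowhere. We put
$$H(w):=\operatorname{span}_K\{dw_1,\dots,dw_{n-1}\}=\{\xi\in T^*:\ \xi(\partial_n^w)=0\}.$$

Let $\mathcal D$ be the ring of linear differential operators with coefficients in $K$, and let $\mathcal D_k$ consist of those of order at most $k$. The principal symbol $\sigma(P)$ of $P\ne0$ is a homogeneous polynomial on $T^*$. It satisfies $\sigma(PQ)=\sigma(P)\sigma(Q)$, and $\sigma(X)(\xi)=\xi(X)$ for a vector field $X$.

### 1.2 From one shear to the plane, and to higher dimensions

#### 1.2.1 The shear as a layer

An *overshear* is a map
$$b(z)=(z',\ \alpha(z')z_n+\beta(z')),\tag{1}$$
where $\alpha,\beta$ are entire and $\alpha$ has no zeros. It is a *shear* if $\alpha=1$. Let $\mathcal O_n$ be the group generated by the overshears and $GL_n(\mathbb C)$, and $\mathcal S_n$ the group generated by the shears and $SL_n(\mathbb C)$.

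We think of (1) as a layer with activation functions $\alpha,\beta$. Inside a composition, it is applied to the output $w$ of the preceding factors. The forms $dw_1,\dots,dw_{n-1}$ are its *entangled weights*, and $H(w)$ is its *weight space*.

An automorphism $G$ is *triangular* if $\partial_nG_i=0$ for all $i<n$. Equivalently, $DG$ preserves the last coordinate axis at every point, so these maps form a group. The definition gives
$$H(Gw)=H(w)\iff G\text{ is triangular}.\tag{2}$$
For triangular $G$ and fixed $z'$, the entire function $z_n\mapsto G_n(z)$ is injective and hence affine. Therefore
$$\partial_n^2G=0\quad\text{for every triangular }G.\tag{3}$$

#### 1.2.2 Compositions: the planar case

We recall the closest earlier results. They are not used in our proofs.

**Theorem 1** ([An90, AL92]). *The group $\mathcal O_n$ is a dense proper subgroup of the automorphism group of $\mathbb C^n$. The same holds for $\mathcal S_n$ in the group of automorphisms with Jacobian one. The map $(z_1e^{z_1z_2},z_2e^{-z_1z_2})$ does not belong to $\mathcal O_2$.*

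**Theorem 2** ([AR95]). *The group $\mathcal O_2$ is the free product of the affine group and the triangular group, amalgamated over their intersection.*

An analogue for Danielewski surfaces is proved in [AKL15]. Neither the example nor the splitting carries over literally to $n\ge3$. The example becomes a composition of overshears once a variable is added, see Section 3.2. The splitting fails because shears such as $z_1\mapsto z_1+f(z_3)$ and $z_2\mapsto z_2+g(z_3)$ commute.

#### 1.2.3 Compositions: the higher-dimensional case

The commuting shears just mentioned have activations that omit a variable, and thus solve a differential equation. This suggests the following distinction.

**Definition 3.** An entire function on $\mathbb C^d$ is *hypertranscendental* if its partial derivatives of all orders $\ge0$ are algebraically independent over the rational functions. Otherwise it is *differentially algebraic*. The overshear (1) is differentially algebraic if both $\alpha$ and $\beta$ are so as functions on $\mathbb C^{n-1}$, and it is hypertranscendental otherwise.

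By Hölder's theorem [Hö87], the Gamma function satisfies no algebraic differential equation. Hence the entire function $1/\Gamma$ is hypertranscendental.

**Theorem 4.** *Let $q$ be a homogeneous polynomial on $\mathbb C^n$ whose directional derivatives $\partial_vq$, $v\ne0$, are all nonzero polynomials. Let $A\neq0$ be a matrix with $q(e^{tA}z)=q(z)$ for all $t$ and $z$. If $\phi$ is a hypertranscendental entire function of one variable, then the automorphism*
$$F_\phi(z)=e^{\phi(q(z))A}z$$
*is not a finite composition of triangular and polynomial automorphisms. In particular, $F_\phi\notin\mathcal O_n$.*

The inverse of $F_\phi$ is $F_{-\phi}$. In every dimension we obtain the example
$$\big(z_1e^{\phi(q)},\ z_2e^{-\phi(q)},\ z_3,\dots,z_n\big),\qquad q=z_1z_2\cdots z_n.\tag{4}$$
For $n=3$ we also obtain
$$\big(z_1-2\phi(q)z_2-\phi(q)^2z_3,\ z_2+\phi(q)z_3,\ z_3\big),\qquad q=z_1z_3+z_2^2,\tag{5}$$
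which for $\phi(t)=t$ would be Nagata's automorphism. Both maps have Jacobian one.

For the structure theorem, let $\mathcal G$ be either $\mathcal O_n$ or $\mathcal S_n$. Accordingly, let $\mathcal L$ be $GL_n(\mathbb C)$ or $SL_n(\mathbb C)$, and let $\mathcal E$ be the group of overshears or of shears (1). We define three subgroups of $\mathcal G$:

- $\mathcal A$ is generated by $\mathcal L$ and the differentially algebraic elements of $\mathcal E$;
- $\mathcal B$ consists of the triangular elements of $\mathcal G$;
- $\mathcal C=\mathcal A\cap\mathcal B$.

**Theorem 5.** *For every $n\ge2$ we have $\mathcal G=\mathcal A*_{\mathcal C}\mathcal B$, with $\mathcal A\ne\mathcal C\ne\mathcal B$ and $\mathcal B=\mathcal C\mathcal E$.*

**Theorem 6.** *For every $n\ge2$ the groups $\mathcal O_n$ and $\mathcal S_n$ are acylindrically hyperbolic. Each has a nontrivial free normal subgroup, and every countable group embeds in one of its quotients. In particular, $\mathcal S_n$ is not simple.*

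The use of hypertranscendence as an obstruction to superpositions goes back to Hilbert and Ostrowski [Os20]. Their argument counts Taylor coefficients, as does the category argument behind Theorem 1. Such a count cannot detect (4), which involves only one function of one variable. We use instead the *direction* $dq$ in which that function enters.

## 2 Linearizing the span of tensors of weights

We begin with the computation that motivates the proofs. Let $F=a_mb_m\cdots a_1b_1a_0$, with linear maps $a_j$ and shears $b_j$ with activations $\beta_j$. Let $w^j$ be the input of $b_j$ and put $X_j=\partial_n^{w^j}$. For $k\ge2$ the chain rule gives
$$D^kF_i=\sum_{j=1}^m(X_jF_i)\sum_{l_1,\dots,l_k<n}(\partial_{l_1}\cdots\partial_{l_k}\beta_j)\big((w^j)'\big)\ dw^j_{l_1}\otimes\dots\otimes dw^j_{l_k}+R_{i,k},$$
where $R_{i,k}$ involves only derivatives of the $\beta_j$ of order less than $k$. The case $k=2$ is the counterpart of the Hessian formula of [FKR19]. The main term lies in
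$$\mathcal W_k=\operatorname{Sym}^kH(w^1)+\dots+\operatorname{Sym}^kH(w^m).$$
For $k\ge m$, contraction with $X_1\otimes\dots\otimes X_m$ annihilates $\mathcal W_k$. So a rank-one tensor $\xi^{\otimes k}$ lies in $\mathcal W_k$ only if $\xi$ lies in one of the weight spaces.

The remainder $R_{i,k}$ is not small. To separate it from the main term, we attach to every nonzero subspace $V\subset T^*$ an equivalence relation $\sim_V$ on coordinate systems (Definition 9). We say that $V$ *separates* $w$ from $u$ if $w\not\sim_Vu$. Informally, this means that derivatives of the transition map keep producing new transcendental quantities along the tensors $\xi^{\otimes k}$, $\xi\in V$. The exact version of the rank-one principle is the main result of this section.

**Theorem 7.** *Let $F=G_m\cdots G_1$, where each $G_j$ is a triangular or a polynomial automorphism, and let $w^j=G_{j-1}\cdots G_1$. If $V$ separates $z$ from $F$, then $V\subset H(w^j)$ for some $j$ such that $G_j$ is triangular.*

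### 2.1 Derivatives as Kähler differentials

The following linearization is a standard device of differential algebra [Jo69]. Let $\delta:K\to\Omega_{K/\mathbb C}$ be the universal derivation of the abstract field $K$. It should not be confused with the exterior derivative $d$. We use two classical facts.

- Elements of $K$ are algebraically independent over $\mathbb C$ if and only if their images under $\delta$ are linearly independent over $K$ [Ei95, Theorem 16.14].
- A meromorphic vector field $X$ defines a $K$-linear form $\langle\cdot,X\rangle$ and an additive operator $L_X$ on $\Omega_{K/\mathbb C}$ by
$$\langle f\,\delta g,X\rangle=f\,Xg,\qquad L_X(f\,\delta g)=(Xf)\,\delta g+f\,\delta(Xg).$$

Let $\Omega$ be the space of those $\omega$ with $\langle\omega,X\rangle=0$ for all meromorphic vector fields $X$. For every coordinate system $w$,
$$\Omega_{K/\mathbb C}=\Omega\oplus K\delta w_1\oplus\dots\oplus K\delta w_n.$$
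The component of $\delta f$ in $\Omega$ is
$$\delta_wf:=\delta f-\sum_{i=1}^n(\partial_i^wf)\,\delta w_i.$$
Thus $\delta_w:K\to\Omega$ is a derivation that vanishes on $\mathbb C(w)$, and its image spans $\Omega$. The first fact gives
$$f_1,\dots,f_r\text{ are algebraically independent over }\mathbb C(w)\iff\delta_wf_1,\dots,\delta_wf_r\text{ are linearly independent}.\tag{6}$$

The definitions also give $L_{\partial_i^w}\delta_wf=\delta_w(\partial_i^wf)$. In particular, the operators $L_{\partial_i^z}$ preserve $\Omega$. They commute and obey the Leibniz rule, so they make $\Omega$ a left $\mathcal D$-module. Since
$$L_{fX}\omega=fL_X\omega+\langle\omega,X\rangle\,\delta f,$$
every vector field $X\in\mathcal D$ acts on $\Omega$ as $L_X$. Hence, in this one module and for all coordinate systems $w$,
$$\partial_i^w\,\delta_wf=\delta_w(\partial_i^wf).\tag{7}$$

Finally, let $u$ be a second coordinate system. Projecting the definition of $\delta_uf$ onto $\Omega$ along the $\delta w_i$ yields the chain rule
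$$\delta_wf-\delta_uf=\sum_{i=1}^n(\partial_i^uf)\,\delta_wu_i.\tag{8}$$

For a nonzero subspace $V\subset T^*$ we set
$$\mathcal N_V:=\{\omega\in\Omega:\ P\omega=0\text{ for some nonzero }P\in\mathcal D\text{ with }\sigma(P)|_V\not\equiv0\}.$$

**Lemma 8.** *$\mathcal N_V$ is a $\mathcal D$-submodule of $\Omega$.*

This is a form of the additivity of characteristic varieties, see [Bj79]. A full proof is given in Appendix A.1. It multiplies the annihilating operators, which corresponds to the contraction with $X_1\otimes\dots\otimes X_m$ above.

**Definition 9.** We write $w\sim_Vu$ if $\delta_wf-\delta_uf\in\mathcal N_V$ for all $f\in K$.

By Lemma 8 this is an equivalence relation. By (8), it holds if and only if $\delta_wu_i\in\mathcal N_V$ for all $i\in[n]$.

### 2.2 The contribution of one layer: Proof of Theorem 7

**Lemma 10.** *Let $w$ be a coordinate system, $G$ an automorphism and $u=Gw$.*

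*(a) If $G$ is polynomial, then $w\sim_Vu$ for every $V$.*

*(b) If $G$ is triangular, then $w\sim_Vu$ for every $V\not\subset H(w)$.*

*(c) If $G$ is an overshear, then $w\sim_{H(w)}u$ if and only if $G$ is differentially algebraic.*

*Proof.* (a) Here $u_i\in\mathbb C(w)$, so $\delta_wu_i=0$.

(b) By (3) and (7), $(\partial_n^w)^2\delta_wu_i=0$. The symbol $\xi(\partial_n^w)^2$ vanishes only on $H(w)$.

(c) Put $H=H(w)$, $f=\alpha(w')$ and $g=\beta(w')$. Then $\delta_wu_i=0$ for $i<n$, and
$$\delta_wu_n=w_n\,\delta_wf+\delta_wg,\qquad\partial_n^w\,\delta_wu_n=\delta_wf.$$
By Lemma 8, $w\sim_Hu$ holds if and only if both $\delta_wf$ and $\delta_wg$ lie in $\mathcal N_H$. We show that $\delta_wg\in\mathcal N_H$ if and only if $\beta$ is differentially algebraic. The argument for $\alpha$ is identical.

If $\beta$ is differentially algebraic, then (6) and (7) give a nonzero operator in $\partial_1^w,\dots,\partial_{n-1}^w$ that annihilates $\delta_wg$. Write $\xi=\sum\xi_i\,dw_i$. The symbol of this operator is a nonzero polynomial in $\xi_1,\dots,\xi_{n-1}$, so it does not vanish identically on $H=\{\xi_n=0\}$.

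Conversely, let $P=\sum_\gamma p_\gamma(\partial^w)^\gamma$ annihilate $\delta_wg$, with $\sigma(P)|_H\not\equiv0$. Then $p_\gamma\ne0$ for some $\gamma$ with $\gamma_n=0$. The terms with $\gamma_n>0$ annihilate $\delta_wg$ by (7). The remaining terms give a nontrivial linear relation among the $\delta_w\big((\partial^w)^\gamma g\big)$ with $\gamma_n=0$. By (6), the derivatives of $\beta$ are algebraically dependent over $\mathbb C(z)$. Clearing denominators and comparing powers of $z_n$ gives a dependence over $\mathbb C(z')$. ∎

*Proof of Theorem 7.* Put $w^{m+1}=F$. Since $w^1=z\not\sim_VF$, transitivity gives an index $j$ with $w^j\not\sim_Vw^{j+1}$. By Lemma 10(a) the map $G_j$ is not polynomial, so it is triangular. By Lemma 10(b), $V\subset H(w^j)$. ∎

## 3 Recovery of one entangled weight: wild automorphisms

The highest derivative of $\phi$ enters $D^kF_\phi$ through the rank-one tensor $(dq)^{\otimes k}$. We show that $dq$ must therefore belong to the weight space of some layer in any decomposition of $F_\phi$. We then show that no weight space contains it.

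### 3.1 Recovery guarantee: Proof of Theorem 4

**Lemma 11.** *Under the assumptions of Theorem 4, the line $V=K\,dq$ separates $z$ from $F_\phi$.*

*Proof.* Put $e_k=\delta_z\big(\phi^{(k)}(q)\big)$ for $k\ge0$. Since $\delta_z$ vanishes on polynomials, (7) gives
$$\partial_ie_k=(\partial_iq)\,e_{k+1}.\tag{9}$$

We claim that the $e_k$ are linearly independent. Otherwise some $e_k$ lies in the span of $e_0,\dots,e_{k-1}$. By (9) this span is then stable under all $\partial_i$, and it contains every $e_l$. By (6), the functions $\phi^{(l)}(q)$ generate a field of finite transcendence degree over $\mathbb C(z)$, and hence over $\mathbb C$. This is impossible, because $\phi$ is hypertranscendental and $q:\mathbb C^n\to\mathbb C$ is onto.

For an operator $P$ of order $k$, (9) implies
$$Pe_0\in\sigma(P)(dq)\,e_k+\operatorname{span}_K\{e_0,\dots,e_{k-1}\}.$$
So $Pe_0=0$ forces $\sigma(P)|_V\equiv0$. Hence $e_0\notin\mathcal N_V$.

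It remains to pass from $f=\phi(q)$ to $F_\phi=Ez$, where $E=e^{fA}$. The matrix $E$ commutes with $A$, and $\partial_iE=(\partial_if)AE$. By (7), applied entrywise,
$$\partial_i(E^{-1}\delta_zE)=-(\partial_if)AE^{-1}\delta_zE+E^{-1}\delta_z\big((\partial_if)AE\big)=A\,\delta_z(\partial_if)=A\,\partial_ie_0.$$
Thus the entries of $E^{-1}\delta_zE-Ae_0$ are annihilated by every $\partial_i$. They lie in $\mathcal N_V$, because $\sigma(\partial_i)(dq)=\partial_iq\ne0$. It follows that
$$\delta_zF_\phi=(\delta_zE)z\equiv(AF_\phi)\,e_0\pmod{\mathcal N_V}$$
in each component. Some component of $AF_\phi$ is a nonzero element of $K$, so the corresponding component of $\delta_zF_\phi$ is not in $\mathcal N_V$. ∎

*Proof of Theorem 4.* Suppose that $F_\phi$ is such a composition. By Lemma 11 and Theorem 7, $dq\in H(w)$ for some coordinate system $w$. This means that $Xq=0$ for the holomorphic vector field $X=\partial_n^w$. Put $v=X(0)$, which is nonzero. Since $q$ is homogeneous, the term of degree $\deg q-1$ in the Taylor series of $Xq$ at the origin is $\partial_vq\neq0$. This is a contradiction. ∎

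### 3.2 The role of the assumptions

The hypothesis on $\phi$ cannot be weakened to "nonconstant". In particular, the most obvious generalization of the planar example is not wild. The proof uses the commutator trick of Smith [Sm89].

**Proposition 12.** *If $n\ge3$ and $\phi$ is a polynomial, then the map (4) belongs to $\mathcal O_n$.*

*Proof.* Write $y=z_1z_2$. For a polynomial $\psi(y,z_3,\dots,z_n)$, let
$$T_\psi=(z_1e^\psi,\ z_2e^{-\psi},\ z_3,\dots,z_n).$$
Then $T_\psi T_\chi=T_{\psi+\chi}$. If $\psi$ does not depend on $y$, then $T_\psi$ is a product of two overshears in permuted coordinates. Conjugation by the shear $z_3\mapsto z_3+cz_1z_2$ replaces $\psi(z_3,\dots,z_n)$ by $\psi(z_3+cy,z_4,\dots,z_n)$. The powers $(z_3+cy)^k$, with $c\in\mathbb C$ and $k\ge0$, span $\mathbb C[y,z_3]$. Hence $T_\psi\in\mathcal O_n$ for every polynomial $\psi$. ∎

On the other hand, the class of layers can be enlarged considerably. Let $\theta=\sum\theta_i\partial_i\ne0$ be a polynomial vector field whose flow $\Phi_t(z)$ is polynomial in $(t,z)$. In the spirit of [Va99, KK11], a *generalized overshear* is an automorphism $z\mapsto\Phi_{\tau(z)}(z)$, where $\tau$ is entire and $\theta^2\tau=0$. The wild map (5) is of this form.

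**Proposition 13.** *For hypertranscendental $\phi$, the map (4) is not a finite composition of triangular automorphisms, polynomial automorphisms and generalized overshears.*

*Proof.* Suppose it is. By Lemma 11, the line $V=K\,dq$ separates the input $w$ of some factor from its output $u$. As in the proof of Theorem 4, this factor is neither polynomial nor triangular. So it is a generalized overshear.

Put $X=\sum\theta_i(w)\partial_i^w$ and $f=\tau(w)$. Each $u_i$ is a polynomial in $w$ and $f$, so $\delta_wu_i\in K\delta_wf$. The field $X$ commutes with $\delta_w$, since its coefficients lie in $\mathbb C(w)$. Hence $X^2\delta_wf=\delta_w(X^2f)=0$. As $\delta_wf\notin\mathcal N_V$, we must have $Xq=0$.

Choose points $x_k\to0$ with $q(x_k)\ne0$ and $X(x_k)\ne0$. The curves $\gamma_k(t)=\Phi_{r_kt}(w(x_k))$, $r_k>0$, are nonconstant polynomial curves of bounded degree. Choose $r_k$ so that the largest norm of a coefficient of a positive power of $t$ equals one. A subsequence then converges to a nonconstant polynomial curve $\gamma$ with $\gamma(0)=w(0)$.

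The product $q=z_1\cdots z_n$ is a nonzero constant along $w^{-1}\circ\gamma_k$, so no component of this curve has a zero. All components of the limit $w^{-1}\circ\gamma$ vanish at $t=0$. By Hurwitz's theorem they vanish identically. Then $\gamma$ is constant, which is a contradiction. ∎

## 4 Reconstruction of the entire composition

We now recover all hypertranscendental layers at once. We use the groups $\mathcal G,\mathcal E,\mathcal A,\mathcal B,\mathcal C$ of Section 1.2.3, and we test only with hyperplanes $H\subset T^*$. These do not detect $\mathcal A$:
$$w\sim_Haw\quad\text{for all }a\in\mathcal A,\text{ all coordinate systems }w\text{ and all hyperplanes }H.\tag{10}$$
Indeed, Lemma 10 gives (10) for the generators of $\mathcal A$. Symmetry and transitivity extend it to inverses and products.

### 4.1 Distinguishing the layers: Proof of Theorem 5

A *reduced composition* of depth $m\ge1$ is an expression
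$$F=a_mb_ma_{m-1}\cdots a_1b_1a_0,\tag{11}$$
where all $a_j$ lie in $\mathcal A$, all $b_j\in\mathcal E$ are hypertranscendental, and $a_1,\dots,a_{m-1}$ are not triangular. We denote the input, the output and the weight space of the $j$-th layer by
$$w^j=a_{j-1}b_{j-1}\cdots b_1a_0,\qquad u^j=b_jw^j,\qquad H_j=H(w^j)=H(u^j).$$

**Proposition 14.** *The weight spaces $H_1,\dots,H_m$ of a reduced composition are pairwise distinct. They are exactly the hyperplanes that separate $z$ from $F$. In particular, the map $F$ determines $m$ and the set $\{H_1,\dots,H_m\}$.*

*Proof.* Consider the chain
$$z,\ w^1,\ u^1,\ w^2,\ \dots,\ w^m,\ u^m,\ F.$$
By Lemma 10(b) and (c), the step from $w^j$ to $u^j$ is separated by $H_j$ and by no other hyperplane. By (10), the other steps are separated by no hyperplane. Since $\sim_H$ is an equivalence relation, a hyperplane that separates exactly one step of a subchain also separates its endpoints.

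Suppose that $H_i=H_j$ with $i<j$, and take $j-i$ minimal. Since $a_i$ is not triangular, (2) gives $H_{i+1}\ne H_i$. So $j\ge i+2$. By minimality, $H_{i+1},\dots,H_{j-1}$ are pairwise distinct. Thus $H_{i+1}$ separates exactly one step between $u^i$ and $w^j$, and it separates $u^i$ from $w^j$.

On the other hand, $H(u^i)=H(w^j)$. By (2), $w^j=Gu^i$ for a triangular automorphism $G$. Lemma 10(b) gives $u^i\sim_{H_{i+1}}w^j$, a contradiction.

Hence the $H_j$ are pairwise distinct. Each of them separates exactly one step of the full chain, and any other hyperplane separates none. ∎

*Proof of Theorem 5.* By (3), the overshears are exactly the automorphisms that map every line $\{z'=\text{const}\}$ to itself. The shears are those among them with Jacobian one. Triangular maps permute these lines, so $\mathcal B$ normalizes $\mathcal E$. Thus $\mathcal B':=\mathcal C\mathcal E$ is a subgroup of $\mathcal B$, and $\mathcal A\cap\mathcal B'=\mathcal C$. Since $\mathcal A$ and $\mathcal B'$ generate $\mathcal G$, the natural homomorphism
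$$\mathcal A*_{\mathcal C}\mathcal B'\to\mathcal G$$
is onto. It is injective on $\mathcal A$.

An element of the amalgam outside $\mathcal A$ is an alternating product of elements of $\mathcal A\setminus\mathcal C$ and $\mathcal B'\setminus\mathcal C$, with at least one factor of the second kind. Such a factor has the form $cb$ with $c\in\mathcal C$ and $b\in\mathcal E$. Here $b$ is hypertranscendental, since otherwise $b\in\mathcal C$. Absorb each $c$ into the factor on its left, inserting identity factors at the ends if needed. The image in $\mathcal G$ is then a reduced composition. By Proposition 14, some hyperplane separates it from $z$, so it is not the identity. Hence the homomorphism is an isomorphism.

Next let $F\in\mathcal B\setminus\mathcal A$, and write it in the form (11). By Lemma 10(b), the only hyperplane that can separate $z$ from $F$ is $H(z)$. Proposition 14 gives $m=1$ and $H(a_0)=H(z)$. So $a_0$ is triangular by (2), and then $a_1=Fa_0^{-1}b_1^{-1}$ is triangular too. Thus $a_0,a_1\in\mathcal C$ and $F\in\mathcal B'$. This proves $\mathcal B=\mathcal B'$.

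Finally, $\mathcal A\ne\mathcal C$ because $\mathcal L$ contains maps that are not triangular. Hypertranscendental shears exist by Lemma 18. They are not in $\mathcal A$, by (10) and Lemma 10(c). So $\mathcal B\ne\mathcal C$. ∎

**Corollary 15.** *Every polynomial automorphism in $\mathcal G$ lies in $\mathcal A$. A reduced composition of depth $m$ cannot be written with fewer than $m$ overshears, even if arbitrary polynomial automorphisms are allowed as further factors.*

*Proof.* Every element of $\mathcal G\setminus\mathcal A$ is a reduced composition, so some hyperplane separates it from $z$. By Lemma 10(a) it is not polynomial. The second claim follows by applying Theorem 7 to the $m$ distinct hyperplanes $H_j$. ∎

### 4.2 Removing the symmetries: Proof of Theorem 6

We use two results from geometric group theory. The definition of acylindrical hyperbolicity, for which we refer to [Os16], is not needed beyond these statements.

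**Theorem 16.** *(a)* ([MO15, Corollary 2.2]) *Let $G=A*_CB$ with $A\ne C\ne B$. If $C\cap g^{-1}Cg$ is finite for some $g\in G$, then $G$ is virtually cyclic or acylindrically hyperbolic.*

*(b)* ([DGO17], see also [Os16]) *An acylindrically hyperbolic group has a nontrivial free normal subgroup, and every countable group embeds in one of its quotients.*

To apply (a), we construct a composition whose weight spaces have no common symmetry. Automorphisms act on hyperplanes of $T^*$ by pullback, and $c^*H(w)=H(wc)$.

**Lemma 17.** *There is a reduced composition, built from shears and elements of $SL_n(\mathbb C)$, such that the identity is the only automorphism $c$ with $c^*H_j=H_j$ for all $j\in[m]$.*

*Proof.* Fix a hypertranscendental entire function $f$ on $\mathbb C^{n-1}$, see Lemma 18. The linear map $s(z)=(-z_n,z_2,\dots,z_{n-1},z_1)$ has determinant one and is not triangular. Put $w^1=z$ and
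$$b_j(z)=\big(z',\ z_n+f(z')+p_j(z')\big),\qquad u^j=b_jw^j,\qquad w^{j+1}=su^j.$$
The $p_j$ are polynomials of degree at most two, to be chosen successively. Every $b_j$ is hypertranscendental, whatever the choice. The vector fields $X_j=\partial_n^{w^j}$ satisfy
$$X_{j+1}=\partial_1^{u^j}=\partial_1^{w^j}-(\partial_1f+\partial_1p_j)\big((w^j)'\big)\,X_j.\tag{12}$$

Consider the manifold of triples $(x,y,L)\in\mathbb C^n\times\mathbb C^n\times GL_n(\mathbb C)$ with $x\ne y$, and its closed analytic subsets
$$Z_j=\{LX_i(x)\wedge X_i(y)=0\ \text{ for all }i\le j\},\qquad Y_j=\{(w^j)'(x)=(w^j)'(y)\}.$$
Both depend only on $p_1,\dots,p_{j-1}$. The maps $(w^j)'$ and $(w^{j+1})'$ together contain, up to sign, all components of the injective map $u^j$. Hence $Y_j\cap Y_{j+1}=\emptyset$.

We choose $p_j$ so that
$$\text{every irreducible component of }Z_j\text{ that is contained in }Z_{j+1}\text{ lies in }Y_j.\tag{13}$$
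To do so, pick a point $(x,y,L)\notin Y_j$ on each component of $Z_j$ not contained in $Y_j$. There are at most countably many such components. For each chosen point, the equation $LX_{j+1}(x)\wedge X_{j+1}(y)=0$ defines an algebraic subset of the space of polynomials $p_j$.

This subset is proper. Indeed, $\partial_1p_j$ is an arbitrary affine function, so its values at the distinct points $(w^j)'(x)$ and $(w^j)'(y)$ can be prescribed independently. By (12), we can keep the nonzero vector $X_{j+1}(x)$ fixed while changing the direction of $X_{j+1}(y)$. Countably many proper algebraic subsets do not cover a complex vector space, and any $p_j$ outside their union satisfies (13).

Suppose that $Z_{j+2}$ is nonempty and has the same dimension as $Z_j$. A component of $Z_{j+2}$ of that dimension is then a component of both $Z_j$ and $Z_{j+1}$. By (13) it lies in $Y_j\cap Y_{j+1}=\emptyset$, which is absurd. So the dimension drops at least every second step, and $Z_m=\emptyset$ for some $m$.

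Take $F=b_ms\,b_{m-1}\cdots s\,b_1$. If $c^*H_j=H_j$, then $Dc(x)X_j(x)$ is parallel to $X_j(c(x))$ for every $x$. If this holds for all $j\in[m]$, any point $x$ with $c(x)\ne x$ gives $(x,c(x),Dc(x))\in Z_m$. Hence $c$ is the identity. ∎

*Proof of Theorem 6.* Let $F\in\mathcal G$ be the composition of Lemma 17, and let $c\in\mathcal A\cap F^{-1}\mathcal AF$. Then $Fc=c'F$ for some $c'\in\mathcal A$. The left side is a reduced composition with weight spaces $c^*H_1,\dots,c^*H_m$. The right side is one with weight spaces $H_1,\dots,H_m$. By Proposition 14, $c^*$ permutes $H_1,\dots,H_m$.

By Lemma 17 this action of $\mathcal A\cap F^{-1}\mathcal AF$ is faithful. So this group has at most $m!$ elements, and its subgroup $\mathcal C\cap F^{-1}\mathcal CF$ is finite. The group $\mathcal G$ is uncountable, hence not virtually cyclic. By Theorem 5 and Theorem 16(a) it is acylindrically hyperbolic, and Theorem 16(b) applies. A free normal subgroup is proper, because $\mathcal G$ contains the non-free group of translations. ∎

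## 5 Open problems

The method detects hypertranscendental activations only, and it leaves several questions unanswered.

(i) We do not decide whether Nagata's polynomial automorphism lies in $\mathcal O_3$. Corollary 15 reduces this question to compositions of differentially algebraic overshears.

(ii) Theorem 5 does not describe the relations inside $\mathcal A$. Subspaces $V$ of smaller dimension carry further information, as Section 3 shows, and they might lead to a finer decomposition.

(iii) The tame polynomial automorphisms in $\mathcal G$ all lie in $\mathcal A$. Our splitting therefore gives no information on normal subgroups of the polynomial tame group.

(iv) Theorem 6 concerns the dense subgroup $\mathcal S_n$. It does not decide whether the group of all automorphisms with Jacobian one is simple.

## A Appendix

### A.1 Proof of Lemma 8

Let $\omega_1,\dots,\omega_r\in\mathcal N_V$ and $\omega\in\sum_j\mathcal D\omega_j$. We have to show that $\omega\in\mathcal N_V$, and we may assume that $\omega\ne0$.

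Choose operators $P_j$ with $P_j\omega_j=0$ and $\sigma(P_j)|_V\not\equiv0$. Put $P=P_1\cdots P_r$, and let $N$ be its order. We have $N\ge1$, since some $\omega_j$ is nonzero. The polynomial functions on $V$ form an integral domain, so no power of $\sigma(P)$ vanishes identically on $V$.

Let $M_k=\sum_j\mathcal D_k\omega_j$, with $\mathcal D_k=0$ for $k<0$. Differential operators commute up to terms of lower order. Hence for $Q\in\mathcal D_k$,
$$PQ-Q\Big(\prod_{i\ne j}P_i\Big)P_j\in\mathcal D_{k+N-1}.$$
Applying this operator to $\omega_j$ gives
$$PM_k\subset M_{k+N-1}.\tag{14}$$

The graded module $\bigoplus_kM_k/M_{k-1}$ is finitely generated over $\bigoplus_k\mathcal D_k/\mathcal D_{k-1}\cong K[\xi_1,\dots,\xi_n]$. By Hilbert's basis theorem, its graded submodule
$$\bigoplus_k(\mathcal D\omega\cap M_k)/(\mathcal D\omega\cap M_{k-1})$$
has finitely many homogeneous generators. Let them be the classes of $Q_i\omega\in M_{k_i}$ in degrees $k_i\ge0$. Induction on $k$ gives $\mathcal D\omega\cap M_k=\sum_i\mathcal D_{k-k_i}Q_i\omega$. If $c$ is the largest order of the $Q_i$, then
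$$\mathcal D\omega\cap M_k\subset\mathcal D_{k+c}\,\omega\quad\text{for all }k.\tag{15}$$

Choose $h$ with $\omega\in M_h$, and let $l>h+c$. By (14), $P^l\omega\in M_{h+l(N-1)}$. By (15), $P^l\omega=R\omega$ for an operator $R$ of order at most $h+c+l(N-1)<lN$. Thus $P^l-R$ annihilates $\omega$ and has principal symbol $\sigma(P)^l$. Hence $\omega\in\mathcal N_V$. ∎

### A.2 An additional result for Section 4

The following fact is classical. We include a short proof.

**Lemma 18.** *For every $d\ge1$ there is a hypertranscendental entire function on $\mathbb C^d$.*

*Proof.* Enumerate as $y^0,y^1,\dots$ all families of rational numbers $(y_\gamma)_{|\gamma|\le k}$, for all $k\ge0$. Let $S_j$ be the set of points with positive integer coordinates whose first coordinate is an odd multiple of $2^j$. The sets $S_j$ are disjoint and Zariski dense, and their union is closed and discrete. By Cartan's Theorem B, there is an entire function $f$ whose derivatives at every point of $S_j$ are given by $y^j$, up to the order of that family.

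Suppose that a polynomial $Q$ satisfies $Q\big(x,(\partial^\gamma f(x))_{|\gamma|\le k}\big)=0$ for all $x$. For every rational family $y$ of order $k$, the polynomial $Q(\cdot,y)$ vanishes on some $S_j$, and hence identically. So $Q=0$. ∎
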